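# Mini-max estimation in sublinear expectation regression: a sharp normality threshold and the limit laws beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sublinear expectation regression, $p$ coefficients are estimated by minimizing the largest squared loss over $m$ blocks of $n$ observations. Lin, Shi, Wang and Yang obtained a normal limit for this estimator when $p$ is fixed and one block has the strictly largest variance. We remove the separation of the variances and let both $m$ and $p$ grow. Over a sub-Gaussian class of models, with $p$ at most a small multiple of $n$, the worst error of their normal approximation has the exact order $\min\{1,p\sqrt{\log m/n}\}$. The approximation is therefore uniformly valid if and only if $p^2\log m=o(n)$. Beyond this threshold, we show that the estimator averages the blocks with explicit random weights. Under an additional symmetry condition, studentizing by its Lagrange multipliers restores normality whenever $p+\log^3m=o(n)$. For tied blocks, the limit at the threshold is a non-normal scale mixture. Above the threshold the estimator converges faster than $n^{-1/2}$, and we give the exact rate.

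*Key words:* Sublinear expectation, mini-max estimator, variance uncertainty, Berry–Esseen bound, diverging dimension.

*Running head:* Limit laws for mini-max regression.

## 1 Introduction

When the error distribution of a regression changes from period to period, it is natural to judge a fit by its worst period. Sublinear expectation (Peng 2019) formalizes this view. Within that framework, Lin, Shi, Wang and Yang (2013) divided the sample into $m$ blocks of size $n$ and proposed the estimator $\hat\beta_G$ that minimizes the largest block loss. Their main result, Theorem 3.1 of that paper, is
$$\sqrt n(\hat\beta_G-\beta)\stackrel d\longrightarrow N\big(0,\overline\sigma^2(E[\mathbf x\mathbf x'])^{-1}\big),\tag{1.1}$$
where $\overline\sigma^2$ is the largest error variance. The dimension $p$ is fixed, and the argument needs one block whose variance stands apart from all the others. When the variances fill an interval and the blocks are numerous, there is no such block.

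Later work treated related models and other estimators. Lin et al. (2016) obtained normal limits for a finite family of error laws. Lin, Dong, Song and Zhu (2017) studied a penalized estimator for a finite family and handled ties by a further penalty. Yang and Yao (2021) proved consistency of a moving-block method, and Li and Yang (2026) proved normality of a within-window least squares estimator. These results concern a fixed dimension.

The same mini-max criterion is known as group distributionally robust optimization (Sagawa et al. 2020). Mo et al. (2024) noted that it reduces to a single group when that group's noise dominates. Shapiro (2008) studied the limit of the optimal value of mini-max programs. For related robust targets, Guo (2024) and Guo et al. (2025) found that similar groups cause nonstandard limits, and they based inference on resampling or perturbation. To our knowledge, neither the range of validity of (1.1) nor the law of $\hat\beta_G$ outside that range has been determined.

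This paper addresses both questions. The governing quantity is
$$\rho=p\sqrt{\frac{\log m}{n}}.$$
With no assumption on the spacing of the variances, the error in (1.1) is at most $C\rho$, and a matching lower bound holds already for normal data. When $\rho$ does not tend to zero, several blocks share the fit. We identify their weights, construct confidence intervals valid on both sides of the threshold, and compute the limit laws for tied blocks.

Section 2 gives the model and an exact distributional identity. Section 3 contains the main theorems. All proofs are in the Appendix.

## 2 Sublinear expectation regression

### 2.1 Model

We observe $N=mn$ data points, with $m\ge2$, from
$$Y_{ij}=\beta'\mathbf x_{ij}+\varepsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n.$$
The errors in block $i$ have law $F_i$, so the associated sublinear expectation is $\mathbb E[g(\varepsilon)]=\max_iE_{F_i}[g(\varepsilon)]$. Write
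$$\sigma_i^2=E[\varepsilon_{i1}^2],\qquad \overline\sigma^2=\max_i\sigma_i^2,\qquad \Sigma=E[\mathbf x\mathbf x'],\qquad \mathbf z=\Sigma^{-1/2}\mathbf x.$$
Unless stated otherwise, $m$, $p$ and all distributions may depend on $n$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The variable $Z$ is standard normal, independent of everything else, with distribution function $\Phi$. The conditions are as follows.

*C1.* All the $\mathbf x_{ij}$ and $\varepsilon_{ij}$ are independent, the $\mathbf x_{ij}$ are copies of $\mathbf x$, $\Sigma$ is positive definite, and $0<\overline\sigma<\infty$.

*C2.* Either $E[\mathbf x]=0$, or every $F_i$ is symmetric about zero.

*C3.* For a fixed constant $K\ge3$, all unit vectors $u$ and all $i$,
$$E\exp\{(u'\mathbf z)^2/K\}\le2,\qquad E\exp\{\varepsilon_{i1}^2/(K\overline\sigma^2)\}\le2.$$
Moreover, $\operatorname{Var}(\varepsilon_{i1}^2)\ge\overline\sigma^4/K$ whenever $\sigma_i^2\ge\overline\sigma^2/2$.

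Centered normal errors with arbitrary variances meet the requirements on the errors. No density is assumed. If $E[\mathbf x]=0$, the errors may have different nonzero means, so mean uncertainty is allowed.

### 2.2 The mini-max estimator and its weights

Let $Q_i(b)=n^{-1}\sum_j(Y_{ij}-b'\mathbf x_{ij})^2$, and let $\Delta$ be the probability simplex in $\mathbb R^m$. Define
$$\hat\beta_G\in\arg\min_{b\in\mathbb R^p}\max_iQ_i(b),\qquad \hat\sigma^2=\max_iQ_i(\hat\beta_G),\qquad \hat w\in\arg\max_{v\in\Delta}\min_b\sum_iv_iQ_i(b).$$
Any measurable choice of $\hat\beta_G$ is allowed, and $\hat w$ is the maximizer of least norm. By convex duality, $(\hat\beta_G,\hat w)$ is a saddle point. Thus $\hat w$ is the vector of Lagrange multipliers, and it is supported on the *active* blocks, those with $Q_i(\hat\beta_G)=\hat\sigma^2$.

For a nonrandom $a\ne0$, put
$$U_a=\frac{\sqrt n\,a'(\hat\beta_G-\beta)}{\overline\sigma\sqrt{a'\Sigma^{-1}a}}.$$
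By the *standard normal model* we mean C1 with $\mathbf x\sim N(0,I_p)$ and every $F_i=N(0,1)$. In that model the law of $U_a$ has an exact description.

**Proposition 2.1** *In the standard normal model with $n\ge p$,*
$$U_a\stackrel d=Z\,|\tilde w|/\tilde\sigma,$$
*where $(\tilde w,\tilde\sigma)$ is distributed as $(\hat w,\hat\sigma)$ in the standard normal model with $p-1$ covariates.*

**Remark 2.1** For $p=1$, this is the law of $Z(n/\max_i\chi_i)^{1/2}$ with independent $\chi_i\sim\chi^2_n$. It collapses to zero if $\log m/n\to\infty$. So the growth of $m$ matters even with one covariate.

## 3 Estimation and inference

We begin with fixed $m$ and $p$, where second moments suffice. Part (a) below is the result of Lin et al. (2013), and part (b) admits ties.

**Proposition 3.1** *Let $m$, $p$ and the distributions be fixed, and assume C1. Then (1.1) holds in each of the following cases:*

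*(a) the errors are centered and exactly one block has $\sigma_i=\overline\sigma$;*

*(b) C2 holds and $|\varepsilon_{i1}|$ is nonconstant in every block with $\sigma_i=\overline\sigma$.*

**Remark 3.1** With ties, neither condition in (b) can simply be dropped. Take $p=1$, $m=2$ and $F_1=F_2$.

1. Let $\mathbf x\equiv1$, and let the errors be bounded and centered with $E\varepsilon^3\ne0$. As in the proof of the proposition, the estimator selects the block with the larger sum of squared errors. By the bivariate central limit theorem, the limit of $\sqrt n(\hat\beta_G-\beta)$ has mean $E\varepsilon^3/\sqrt{\pi\operatorname{Var}(\varepsilon^2)}\ne0$.
2. Let $\mathbf x\sim N(0,1)$, and let the errors be random signs. The two losses agree at $\beta$, and their slopes there have opposite signs with probability $1/2$. Hence $P(\hat\beta_G=\beta)=1/2$.

**Case 1. The original normalization.** Now let $m$ and $p$ be arbitrary. We measure the error of the normal approximation by the bounded Lipschitz distance, which metrizes weak convergence:
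$$d(U,Z)=\sup\{|Ef(U)-Ef(Z)|:\ |f|\le1,\ f\text{ is 1-Lipschitz}\}.$$
Put $T_i=\sum_j\varepsilon_{ij}^2$ and $T=(T_1,\dots,T_m)'$. Let $\iota$ be the first index maximizing $T_i$.

**Theorem 3.1** *(1) Under C1–C3, there is a constant $C$, depending only on $K$, such that for all $n,m,p$ and $a$,*
$$d(U_a,Z)\le C\rho.$$
*With probability at least $1-C\rho$, $\hat\beta_G$ equals the least squares estimator from block $\iota$.*

*(2) There are absolute constants $c,c_0>0$ such that, in the standard normal model, for all $m\ge2$ and $1\le p\le c_0n$,*
$$d(U_a,Z)\ge c\min\{1,\rho\}.$$

*Consequently, for $p\le c_0n$, $U_a$ converges to $N(0,1)$ uniformly over C1–C3 if and only if $p^2\log m=o(n)$.*

**Remark 3.2** Assuming a unique largest variance does not remove the obstruction. For given $n,m,p$, the law of normal data is continuous in total variation in the variances. So (2) also holds, with $c/2$, for some configuration $1=\sigma_1>\dots>\sigma_m$.

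**Case 2. Beyond the threshold.** Let $\Pi$ be the Euclidean projection onto $\Delta$. Explicitly, $\Pi(y)_i=(y_i-\tau)_+$, where $\tau$ makes the coordinates sum to one. The weights that describe the estimator are
$$w=\Pi\Big(\frac{T}{2p\overline\sigma^2}\Big).$$
For a limit law in each prescribed direction we use one more condition.

*C4.* One of the following holds:

- (a) every $F_i$ is a centered normal law;
- (b) $\mathbf z\stackrel d=-\mathbf z$, and $\operatorname{Var}f(\mathbf z)\le KE|\nabla f(\mathbf z)|^2$ for all smooth $f$;
- (c) the law of $\mathbf z$ is invariant under permutations and sign changes of coordinates.

Alternative (a) places no further restriction on the design and permits an intercept. Alternatives (b) and (c) place no further restriction on the errors. Let $\hat\Sigma=N^{-1}\sum_{i,j}\mathbf x_{ij}\mathbf x_{ij}'$.

**Theorem 3.2** *Assume C1–C3, and suppose that either $\rho\to0$ or $p+\log^3m=o(n)$.*

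*(1) We have $|\hat w-w|=o_p(|w|)$, $\hat\sigma/\overline\sigma\to1$ in probability, and*
$$\Big|\Sigma^{1/2}(\hat\beta_G-\beta)-\frac1n\sum_iw_i\sum_j\mathbf z_{ij}\varepsilon_{ij}\Big|=o_p\big(\overline\sigma|w|\sqrt{p/n}\big).$$

*(2) If C4 holds or $\rho\to0$, then for every sequence of directions $a$ and every $t$, $P(U_a/|w|\le t\mid w)\to\Phi(t)$ in probability. Moreover,*
$$\frac{\sqrt n\,a'(\hat\beta_G-\beta)}{|\hat w|\,\hat\sigma\sqrt{a'\hat\Sigma^{-1}a}}\stackrel d\longrightarrow N(0,1).\tag{3.1}$$

The effective sample size is therefore $n/|\hat w|^2$, which lies between $n$ and $N$. Confidence intervals based on (3.1) need no knowledge of which variances are tied or nearly tied.

For identical blocks, the effective sample size can be computed. Write $\psi_k(t)=E(Z-t)_+^k$.

**Theorem 3.3** *Assume C1–C4 and $p+\log^3m=o(n)$, and let all blocks have one fixed error law. Put $\gamma^2=\operatorname{Var}(\varepsilon^2)/\overline\sigma^4$ and $r=2p/(\gamma\sqrt n)$.*

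*(1) Suppose $\rho\to\rho_0\in(0,\infty)$. If $m$ is fixed, let $\xi\sim N\big(0,\gamma^2(\log m)I_m/(4\rho_0^2)\big)$. If $m\to\infty$, let $\xi_i=-\gamma\log\Gamma_i/(2\sqrt2\rho_0)$, where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process on $(0,\infty)$. In both cases*
$$U_a\stackrel d\longrightarrow Z\,|\Pi(\xi)|,$$
*and this limit is not normal.*

*(2) Suppose $\rho\to\infty$. Let $t_n$ solve $m\psi_1(t_n)=r$, and put $\alpha_n=\psi_1(t_n)^2/\psi_2(t_n)$. Then $m\alpha_n|\hat w|^2\to1$ in probability, and*
$$\frac{\sqrt{N\alpha_n}\;a'(\hat\beta_G-\beta)}{\overline\sigma\sqrt{a'\Sigma^{-1}a}}\stackrel d\longrightarrow N(0,1).$$

**Remark 3.3**

1. As $t\to\infty$, $\psi_1(t)/\psi_2(t)\sim t/2$ and $\log\psi_1(t)\sim-t^2/2$. As $t\to-\infty$, $\psi_1(t)^2/\psi_2(t)\to1$. In the setting of Theorem 3.3 this gives the following regimes.

| Dimension | Effective sample size | Limit |
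|---|---|---|
| $p\ll\sqrt{n/\log m}$ | $n$ | normal |
| $p\sim\rho_0\sqrt{n/\log m}$ | a random multiple of $n$ | scale mixture |
| $\sqrt{n/\log m}\ll p\ll m\sqrt n$ | $\gamma^{-1}p\sqrt{2n\log(m\sqrt n/p)}$ | normal |
| $p\gg m\sqrt n$ | $N$ | normal |

2. In the last regime, the mini-max estimator has the variance $\overline\sigma^2\Sigma^{-1}/N$ of pooled least squares.
3. The threshold in Theorem 3.1 is sharp. We do not claim that C4 or $\log^3m=o(n)$ is necessary for (3.1). As in (1.1), the blocks are taken as given.

## 4 Appendix

### 4.1 Notation and auxiliary results

By equivariance, assume $\beta=0$, $\Sigma=I$, $\overline\sigma=1$ and $|a|=1$. The positive constants $c,C$ depend only on $K$ and may change from line to line. Put $\ell=\log m$ and $\lambda=\sqrt{\ell/n}$, so that $\rho=p\lambda$ and $n^{-1/2}\le2\lambda$.

Let $X_i$ and $\varepsilon_i$ be the design matrix and error vector of block $i$. Set
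$$W_i=X_i'\varepsilon_i/\sqrt n,\quad S_i=X_i'X_i/n,\quad D=\max_i\|S_i-I\|,\quad\omega=\max_i|W_i|.$$
Let $W$ have columns $W_i$, and write $S_v=\sum_iv_iS_i$. Then $\hat h=\sqrt n\hat\beta_G$ minimizes the maximum of
$$L_i(h)=T_i-2W_i'h+h'S_ih.$$
The minimum value is $V=n\hat\sigma^2$, and $U_a=a'\hat h$.

If $D\le1/2$, the minimizer is unique. For $v\in\Delta$, the function $\sum_iv_iL_i$ is then minimized at $h(v)=S_v^{-1}Wv$, and
$$\hat h=h(\hat w),\qquad |h(v)|\le2\omega,\qquad|L_i(h(v))-T_i|\le10\omega^2.\tag{4.1}$$
The vectors $\hat w$ and $w$ maximize over $\Delta$, respectively,
$$\Lambda(v)=v'T-(Wv)'S_v^{-1}Wv\qquad\text{and}\qquad\Lambda_0(v)=v'T-p|v|^2.$$

Let $\mathcal G$ be generated by all the $|\varepsilon_{ij}|$. Then $T$, $\iota$ and $w$ are $\mathcal G$-measurable, and the design is independent of $\mathcal G$. By C2, given $\mathcal G$ the vectors $\varepsilon_{ij}\mathbf x_{ij}$ are independent and centered, with covariances $\varepsilon_{ij}^2I$. Under C3 it follows that $E[e^{u'W_i}\mid\mathcal G]\le e^{C|u|^2T_i/n}$.

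Bernstein's inequality and a $1/4$-net of the sphere (Vershynin 2018, Sections 2.8 and 4.4) give
$$P(|T_i/n-\sigma_i^2|>t)\le2e^{-cn\min(t,t^2)},\qquad P(\|S_i-I\|>t)\le2\cdot9^pe^{-cn\min(t,t^2)}.\tag{4.2}$$
On $\{T_i\le2n\}$, the net argument also gives
$$P(|W_i|^2\ge y\mid\mathcal G)\le\min\{1,e^{p-cy}\}\le e^{1-cy/p}.\tag{4.3}$$

We use the following normal approximation (Chen, Goldstein and Shao 2011, Chapter 3). For independent centered $\xi_j$ with total variance $s^2$, and 1-Lipschitz $f$,
$$\Big|Ef\Big(\sum_j\xi_j\Big)-Ef(sZ)\Big|\le Cs^{-2}\sum_jE|\xi_j|^3.\tag{4.4}$$

**Lemma 4.1** *Assume C1–C3. Let $0<\eta\le1/2$ and $p+\ell\le c\eta^2n$. Outside an event of probability $Ce^{-c\eta^2n}$, the blocks with $\sigma_i^2<1-\eta$ have $\hat w_i=w_i=0$, and deleting them changes none of $\hat h,V,\hat w,w,\iota$.*

**Proof.** By (4.2) and (4.3), with the stated probability we have $D\le1/2$, $10\omega^2\le\eta n/8$ and $\max_i|T_i/n-\sigma_i^2|\le\eta/8$. Evaluate the losses at the solution of the reduced problem. By (4.1), deleted blocks have loss at most $(1-3\eta/4)n$, while a block with $\sigma_i=1$ has loss at least $(1-\eta/4)n$. So this point solves the full problem, and the deleted blocks are inactive. They also satisfy $T_i<T_\iota-2p$, which forces $w_i=0$. $\Box$

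After such a deletion, we keep the original values of $m$ and $\lambda$ in all bounds.

The next lemma uses the classical exponential tilting of Cramér and of Bahadur and Rao (1960). Its factor $\sqrt{\log m}$ is familiar from anti-concentration of Gaussian maxima (Chernozhukov, Chetverikov and Kato 2015).

**Lemma 4.2** *Let $H$ be a sum of $n$ independent copies of $\xi$, where $Ee^{|\xi|/K_1}\le2$ and $\operatorname{Var}\xi\ge1/K_1$. There are $c,C$, depending only on $K_1$, such that for $\lambda\le c$, $s\in\mathbb R$ and $t\ge0$,*
$$P(H\ge s-t)+1/m\le e^{C\lambda(t+1)}\{P(H>s)+1/m\}.$$

**Proof.** It suffices to prove, and then iterate $\lfloor t\rfloor+1$ times,
$$P(s-1<H\le s)\le C\lambda\{P(H>s)+1/m\}.\tag{4.5}$$
Center $\xi$. Let $g(\theta)=\log Ee^{\theta\xi}$ and $dP_\theta=e^{\theta H-ng(\theta)}dP$. On an interval $[0,\theta_0]$ depending only on $K_1$, we have $c\le g''\le C$ and $g(\theta)\le C_1\theta^2$, and the tilted third absolute moments are bounded.

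By the Berry–Esseen theorem, $H$ falls in any unit interval with $P_\theta$-probability at most $C/\sqrt n$. Therefore
$$P(s-1<H\le s)\le Cn^{-1/2}e^{ng(\theta)-\theta s}.\tag{4.6}$$
Since $1/\lambda\le2\sqrt n$ and $\lambda$ is small, the same theorem gives
$$P_\theta(0<H-ng'(\theta)\le1/\lambda)\ge c/(\lambda\sqrt n).\tag{4.7}$$

If $s\le0$, then $P(H>s)\ge1/4$, and (4.6) with $\theta=0$ proves (4.5). If $s>(C_1+1)n\lambda$, then (4.6) with $\theta=\lambda$ gives the bound $C/(m\sqrt n)$, which suffices. For the remaining $s$, choose $\theta\le C\lambda$ with $ng'(\theta)=s$. By (4.7),
$$P(H>s)\ge c(\lambda\sqrt n)^{-1}e^{ng(\theta)-\theta s},$$
and comparison with (4.6) proves (4.5). $\Box$

### 4.2 Proofs

**Proof of Proposition 2.1** By rotation invariance it suffices to treat the first coordinate $\hat\beta_1$. We read off its law from the sign of a score, as in Huber (1964). Write $X_i=(\xi_i,\tilde X_i)$, where $\xi_i$ is the first column. Then $\hat\beta_1$ minimizes the convex function
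$$\phi(t)=\min_b\max_i|\varepsilon_i-t\xi_i-\tilde X_ib|^2.$$
Fix $t$ and set
$$y_i=\frac{\varepsilon_i-t\xi_i}{\sqrt{1+t^2}},\qquad g_i=\frac{t\varepsilon_i+\xi_i}{\sqrt{1+t^2}}.$$
These are independent standard normal vectors, and $\sqrt{1+t^2}\,\xi_i=g_i-ty_i$.

Let $r_i$, $\tilde w$ and $\tilde V=n\tilde\sigma^2$ be the residuals, weights and value of the mini-max regression of the $y_i$ on the $\tilde X_i$. Then $\sum_i\tilde w_i\tilde X_i'r_i=0$, and $|r_i|^2=\tilde V>0$ whenever $\tilde w_i>0$. Hence $\sum_i\tilde w_iy_i'r_i=\tilde V$.

Bounding the maximum below by the $\tilde w$-average shows that a subgradient of $\phi$ at $t$ is
$$-2\sqrt{1+t^2}\sum_i\tilde w_i\xi_i'r_i=2\Big(t\tilde V-\sum_i\tilde w_ig_i'r_i\Big)\stackrel d=2\big(t\tilde V-Z|\tilde w|\tilde V^{1/2}\big).$$
A positive subgradient implies $\hat\beta_1\le t$, and a negative one implies $\hat\beta_1\ge t$. Thus
$$P(\hat\beta_1<t)\le P(Z|\tilde w|\tilde V^{-1/2}\le t)\le P(\hat\beta_1\le t).$$
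The middle term is continuous in $t$, so the two laws coincide. $\Box$

**Proof of Proposition 3.1** Here $D=o_p(1)$ and $\omega=O_p(1)$. The gap $T_\iota-\max_{i\ne\iota}T_i$ tends to infinity in probability. In case (a) this follows from the law of large numbers. In case (b) we also use that a nondegenerate i.i.d. sum satisfies $\sup_sP(|T_i-s|\le M)\to0$ for each $M$ (Petrov 1975, Chapter III).

By (4.1), $\iota$ is the only active block with probability tending to one. Hence $\hat h=W_\iota+o_p(1)$. In case (a), apply the ordinary central limit theorem. In case (b), apply Lindeberg's theorem given $\mathcal G$, using $T_\iota/n\to1$ and $\max_{i,j}\varepsilon_{ij}^2/n\to0$ in probability. $\Box$

**Proof of Theorem 3.1 (1)** We may assume that $\rho$ is below a small constant. Then $(p+\ell)/n$ is small and $e^{-cn}\le C\rho$. By Lemma 4.1, we may assume that all $\sigma_i^2\ge1/2$. The event $\{D\le1/2,\ n/2\le T_\iota\le2n\}$ fails with probability at most $C\rho$.

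Let $J(t)=\#\{i\ne\iota:T_\iota-T_i\le t\}$. If at least two blocks remain, put $M_i=\max_{l\ne i}T_l$, which is independent of $T_i$. The events $\{T_i>M_i\}$ are disjoint, so Lemma 4.2 gives
$$EJ(t)\le\sum_iP(M_i-t\le T_i\le M_i)\le2\big(e^{C\lambda(t+1)}-1\big).$$
The final bound is trivial if only one block remains. For small $\rho$, it follows that
$$E\sum_{i\ne\iota}e^{-c(T_\iota-T_i)/p}=\int_0^\infty EJ(pu/c)\,e^{-u}\,du\le C\rho.\tag{4.8}$$

Let $h_\iota=S_\iota^{-1}W_\iota$. On $\{D\le1/2\}$,
$$L_\iota(h_\iota)\ge T_\iota-2|W_\iota|^2,\qquad L_i(h_\iota)\le T_i+4|W_i||W_\iota|+6|W_\iota|^2.$$
Thus $L_i(h_\iota)\ge L_\iota(h_\iota)$ requires $12\max(|W_i|^2,|W_\iota|^2)\ge T_\iota-T_i$. By (4.3) and (4.8), the probability that this happens for some $i\ne\iota$ is at most $C\rho$. Also $P(J(2p)>0)\le C\rho$. So, with probability at least $1-C\rho$,
$$\hat h=h_\iota,\qquad\hat w=w=e_\iota,\tag{4.9}$$
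where $e_\iota$ is the $\iota$th coordinate vector.

On $\{D\le1/2\}$, $|h_\iota-W_\iota|\le2\|S_\iota-I\||W_\iota|$. Since $\iota$ is independent of the design, $E\|S_\iota-I\|^2\le Cp/n$. Also $E|W_\iota|^2=pET_\iota/n\le Cp$. Therefore
$$E[|h_\iota-W_\iota|;D\le1/2]\le Cp/\sqrt n\le C\rho.\tag{4.10}$$

Finally, apply (4.4) given $\mathcal G$. On $\{n/2\le T_\iota\le2n\}$, the distance between the conditional law of $a'W_\iota$ and $N(0,1)$ is at most
$$|T_\iota/n-1|+Cn^{-3/2}\max_i\sum_j|\varepsilon_{ij}|^3.$$
The first term has expectation at most $C\lambda$ by (4.2). If $m\le n$, summing the variances bounds the expected maximum by $Cn+C\sqrt{mn}\le Cn$. If $m>n$, its expectation on this event is at most $2nE\max_{i,j}|\varepsilon_{ij}|\le Cn\sqrt\ell$. So the second term also contributes at most $C\lambda$. Together with (4.9) and (4.10), this proves (1). $\Box$

**Proof of Theorem 3.1 (2)** By Proposition 2.1, $U_a$ is a normal scale mixture. Jensen's inequality gives $E\cos U_a\ge\exp(-EU_a^2/2)$. Since $E\cos Z=e^{-1/2}$, it suffices to prove
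$$EU_a^2\le1-c\min\{1,\rho\}.\tag{4.11}$$
Note that $n\ge1/c_0$ is large. Put $\lambda_1=\min\{1,\lambda\}$. By Stirling's formula, the $\chi^2_\nu$ density satisfies $f_\nu(\nu+y)\ge c\nu^{-1/2}e^{-y^2/(4\nu)}$ for $0\le y\le2\nu$. Integrating over an interval of length $\sqrt\nu$ gives
$$P\{\chi_\nu^2\ge\nu(1+\lambda_1)\}\ge c/m,\qquad n/2\le\nu\le n.\tag{4.12}$$

*Step 1: a bound for all $p$.* Let $\nu=n-p+1$. In Proposition 2.1, $|\tilde w|\le1$ and $\tilde V\ge\max_i\chi_i$, where the independent $\chi_i\sim\chi_\nu^2$ are the residual sums of squares of the separate block fits. In particular $EU_a^4\le C$.

By (4.12), with probability at least $c$ we have both $\chi_1\le\nu$ and $\max_{i\ge2}\chi_i\ge\nu(1+\lambda_1)$. As $E[n/\chi_1]=n/(\nu-2)$, this yields
$$EU_a^2\le1+Cp/n-c\lambda_1.\tag{4.13}$$

*Step 2: a bound for large $p$.* Suppose $p\ge p_0$ and $\lambda\le\lambda_0$, where $p_0$ is a large and $\lambda_0$ a small absolute constant. Let $A=T_\iota-\min_hL_\iota(h)$. Given the errors, $A/T_\iota$ has the $\mathrm{Beta}(p/2,(n-p)/2)$ law. Hence $EA\le p(1+C\lambda)$ and $EA^2\le Cp^2$. Also
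$$0\le\hat h'S_{\hat w}\hat h=\hat w'T-V\le T_\iota-V\le A.$$
Thus $|\hat h|^2\le T_\iota-V+2DA$ on $\{D\le1/2\}$.

By (4.2), $ED^2\le C(p+\ell)/n$ and $P(D>1/2)\le Ce^{-cn}$. Use rotation invariance on $\{D\le1/2\}$, and $EU_a^4\le C$ on its complement. This gives
$$EU_a^2\le1+C(\sqrt{p/n}+\lambda)-p^{-1}E[A-(T_\iota-V)].\tag{4.14}$$

Let $T_\kappa$ be the second largest of the $T_i$. By (4.12), $P\{T_\kappa\ge n(1+\lambda)\}\ge c$. Given $T_\kappa=s$, the variable $T_\iota$ is $\chi_n^2$ conditioned to exceed $s$. Moreover $-(\log f_n)'\ge\lambda/4$ on $[n(1+\lambda),\infty)$. Therefore the event
$$\{n\le T_\kappa\le T_\iota\le1.01n,\quad T_\iota-T_\kappa\le p/10\}$$
has probability at least $c(1-e^{-\rho/40})-Ce^{-cn}\ge c'\min\{1,\rho\}$.

Fix errors in this event. Pooled least squares on blocks $\iota$ and $\kappa$ removes a $\mathrm{Beta}(p/2,(2n-p)/2)$ fraction of $T_\iota+T_\kappa$. By Chebyshev's inequality, with probability at least $1/2$ it removes at most $1.2p$ while $A\ge0.9p$. In that case
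$$V\ge\tfrac12(T_\iota+T_\kappa-1.2p)\ge T_\iota-0.65p,$$
so $A-(T_\iota-V)\ge p/4$. Substitution in (4.14) gives
$$EU_a^2\le1+C(\sqrt{p/n}+\lambda)-c\min\{1,\rho\}.\tag{4.15}$$

*Step 3: choice of constants.* In Step 2,
$$\sqrt{p/n}+\lambda\le\min\{\sqrt{c_0}+\lambda_0,\ 3\rho/\sqrt{p_0}\}.$$
So (4.15) implies (4.11) once $p_0$ is large and $\lambda_0,c_0$ are small. Fix such $p_0$ and $\lambda_0$. If $\lambda>\lambda_0$ or $p<p_0$, then (4.13) implies (4.11) after $c_0$ is decreased further. $\Box$

**Proof of Theorem 3.2** Leave-one-out arguments and Poincaré-type inequalities were used for smooth $M$-estimators by El Karoui et al. (2013) and Lei, Bickel and El Karoui (2018). Here we leave out whole blocks, and we compare two saddle points directly because the criterion is not smooth.

By passing to subsequences, assume that $\rho\to0$ or that $\rho$ is bounded away from zero. If $\rho\to0$, then (4.9) and (4.10) give $\hat w=w=e_\iota$ with probability tending to one, $|\hat h-Ww|=o_p(1)$ and $V=T_\iota+O_p(p)$. This proves (1), and Step 6 below proves (2).

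Now let $\rho$ be bounded away from zero. Since $\lambda\ell\to0$, we have $\ell=o(p)$, and there are integers $s$ with
$$\rho=o(s),\qquad s\ell=o(p).$$
Apply Lemma 4.1 with $\eta\to0$ slowly. We may then assume that all $\sigma_i^2\ge1/2$ and that $\max_i|T_i/n-1|=o_p(1)$.

*Step 1: few blocks have positive weight.* We show that $\hat w$ and $w$ have at most $s$ nonzero entries with probability tending to one. Assume that at least two blocks remain, as otherwise this is trivial. For large $C$, the event $\mathcal E=\{D\le1/2,\ \omega^2\le Cp\}$ satisfies $mP(\mathcal E^c)\to0$.

Let $h^i$ and $V^i$ be the solution and value with block $i$ omitted, and put $y_i=L_i(h^i)-V^i$. Work on $\mathcal E$. If $y_i<0$, then $\hat h=h^i$ and $\hat w_i=0$. If $y_i>0$, strong convexity gives
$$V+\tfrac12|h^i-\hat h|^2\le\sum_l\hat w_lL_l(h^i)\le V^i+\hat w_iy_i.$$
We have $V\ge V^i$, and by (4.1) $|\nabla L_i|\le C\sqrt p$ between $h^i$ and $\hat h$. Hence
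$$y_i\le L_i(h^i)-L_i(\hat h)+V-V^i\le C\sqrt{p\hat w_iy_i}+\hat w_iy_i.$$
It follows that $\hat w_i\ge c\min\{1,y_i/p\}$. Since the weights sum to one,
$$\#\{i:y_i>1/\lambda\}\le C(1+\rho)\quad\text{on }\mathcal E.\tag{4.16}$$

Condition on the blocks other than $i$, and suppose $|h^i|^2\le Cp=o(n)$, as holds on $\mathcal E$. Then $L_i(h^i)$ is a sum of the i.i.d. variables $(\varepsilon_{ij}-\mathbf x_{ij}'h^i/\sqrt n)^2$. These are uniformly subexponential and differ from $\varepsilon_{ij}^2$ by $o(1)$ in $L^2$. So Lemma 4.2 applies with $t=1/\lambda$, and gives
$$P(y_i\ge0,\ \mathcal E)\le C\{P(y_i>1/\lambda)+1/m\}.$$
Sum over $i$ and use (4.16). The support of $\hat w$ then has size $O_p(1+\rho)=o_p(s)$.

The same argument applies to $w$. Indeed, $w$ is the dual solution for the losses $T_i-2\sqrt p\,h_i+|h|^2$ on $\mathbb R^m$. For these losses $\mathcal E$ always holds, and $y_i$ equals $T_i$ minus a quantity independent of $T_i$.

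*Step 2: near orthogonality.* There is a sequence $\delta\to0$ such that, with probability tending to one, every $b$ with at most $2s$ nonzero entries satisfies
$$\big||Wb|^2-p|b|^2\big|\le\delta p|b|^2,\qquad|a'Wb|\le\delta\sqrt p\,|b|,\qquad\Big\|\sum_ib_i(S_i-I)\Big\|\le\delta|b|.\tag{4.17}$$
It is enough to prove this for each fixed $\delta\in(0,1)$. Condition on $\mathcal G$, with $T_\iota\le2n$ and $\max_{i,j}\varepsilon_{ij}^2\le C\log(mn)$. These bounds hold with probability tending to one. Write
$$|Wb|^2=\sum_ib_i^2B_i+q(b),\qquad B_i=n^{-1}\sum_j\varepsilon_{ij}^2|\mathbf x_{ij}|^2,$$
where the quadratic form $q$ collects the products of distinct observations.

The variable $|\mathbf x|^2/p$ is uniformly subexponential. By Bernstein's inequality,
$$P(|B_i/p-T_i/n|>\delta\mid\mathcal G)\le2e^{-c\delta^2n/\log(mn)}.$$
Since $\ell\log(mn)=o(n)$, we get $\max_i|B_i/p-1|=o_p(1)$.

For $q$, we use decoupling (Vershynin 2018, Section 6.1). For independent centered vectors $\xi_k$ with independent copies $\xi_k^*$, it states that
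$$E\exp\Big(t\sum_{k\ne l}\xi_k'\xi_l\Big)\le E\exp\Big(4t\sum_{k,l}\xi_k'\xi_l^*\Big).$$
Fix a unit vector $b$, and let $g\sim N(0,I_p)$ be independent of the data. Decouple, and use the sub-Gaussian bound for $Wb$ twice together with $E_ge^{u'g}=e^{|u|^2/2}$. Conditionally, for $|t|\le c$,
$$Ee^{tq(b)}\le Ee^{Ct^2|Wb|^2}\le Ee^{C't^2|g|^2}\le e^{C''t^2p}.$$
Hence $|q(b)|>\delta p$ has probability at most $2e^{-c\delta^2p}$. The same bound holds for $|a'Wb|>\delta\sqrt p$. Bernstein's inequality and a net bound the probability of $\|\sum_ib_i(S_i-I)\|>\delta$ by $2\cdot9^pe^{-c\delta^2n}$.

Take a $1/4$-net of the unit sphere on each possible support of $b$. These nets have at most $(9m)^{2s}=e^{o(p)}$ points in total, and they control each of the three suprema up to a factor two. A union bound proves (4.17).

*Step 3: proof of (1).* Call a data set *good* if $T_\iota\le2n$, (4.17) holds, and $\hat w$ and $w$ have at most $s$ nonzero entries. The data are good with probability tending to one.

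For good data, $|\Lambda(v)-\Lambda_0(v)|\le C\delta p|v|^2$ at $v=w$ and $v=\hat w$. The optimality of these two vectors gives
$$p|\hat w-w|^2\le\Lambda_0(w)-\Lambda_0(\hat w)\le C\delta p(|w|^2+|\hat w|^2).$$
Using $\hat h=S_{\hat w}^{-1}W\hat w$ and (4.17), we conclude that
$$|\hat w-w|\le C\sqrt\delta\,|w|,\qquad|\hat h-Ww|\le C\sqrt{\delta p}\,|w|.\tag{4.18}$$
By (4.1), $V=T_\iota+O_p(p)$. This proves (1).

*Step 4: a Lipschitz estimate.* Put $R=a'(\hat h-Ww)$. For (2) we need $R=o_p(|w|)$, which is much finer than (4.18).

Take two good data sets with the same $T$, and mark the second by a star. Let $(h,v)$ and $(h^*,v^*)$ be their saddle points. Set $b=v-v^*$, $k=h-h^*$ and
$$d_1=\|W-W^*\|,\qquad d_2=\Big(p\sum_i\|S_i-S_i^*\|^2\Big)^{1/2},\qquad d_0=d_1+d_2.$$
By (4.18), $|v|,|v^*|\le2|w|$ and $|h|,|h^*|\le C\sqrt p|w|$, where $|w|\le1$. The vector $b$ has at most $2s$ nonzero entries, and they sum to zero. Thus $\|S_b\|\le\delta|b|$.

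Subtracting the two normal equations gives
$$S_vk=Wb-S_bh^*+(W-W^*)v^*-(S_{v^*}-S^*_{v^*})h^*.\tag{4.19}$$
The last term has norm at most $C|w|d_2$. Hence
$$|k-Wb|\le C(\delta\sqrt p|b|+|w|d_0).$$
Each weight vector is supported on its own active blocks. Therefore, for small $\delta$,
$$\begin{aligned}0&\le\sum_ib_i\{L_i(h)-L_i^*(h^*)\}\\&=-2(Wb)'k+k'S_b(h+h^*)-2\{(W-W^*)b\}'h^*+(h^*)'(S_b-S_b^*)h^*\\&\le-p|b|^2+C\sqrt p\,|b||w|d_0.\end{aligned}$$
So $\sqrt p|b|+|k|\le C|w|d_0$.

Now take the inner product of (4.19) with $a$, and subtract $a'(W-W^*)w$. The terms $a'(S_v-I)k$, $a'Wb$ and $a'S_bh^*$ are each at most $C\delta|w|d_0$ in absolute value. By (4.18), $|(W-W^*)(v^*-w)|\le C\sqrt\delta|w|d_1$. We obtain
$$|R-R^*|\le C|w|(\sqrt\delta\,d_1+d_2).\tag{4.20}$$

*Step 5: the remainder is negligible.* Suppose a symmetric random vector has Poincaré constant $C$, and a function is odd and $L$-Lipschitz on a symmetric set. Extend the function to the whole space with the same Lipschitz constant, and take the odd part. The result has mean zero and agrees with the original function on the set. So the second moment of the function on that set is at most $CL^2$.

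The Poincaré inequality tensorizes, and on the sphere of radius $\sqrt{T_i}$ in $\mathbb R^n$ its constant is $T_i/(n-1)$; see Ledoux (2001). Changing the sign of all errors, or of all covariates, preserves goodness and changes the sign of $R$.

Under C4(a), condition on the design and on $T$. The $\varepsilon_i$ are then independent and uniform on spheres. For good data, $d_2=0$ and $d_1^2\le2\sum_i|\varepsilon_i-\varepsilon_i^*|^2$.

Under C4(b), condition on the errors, and let $d_X$ be the Euclidean distance between the two designs. For good data, $d_1\le\sqrt2d_X$ and $d_2\le3\sqrt{p/n}\,d_X$.

In both cases (4.20) gives
$$E[R^2/|w|^2;\text{ good}]\le C(\delta+p/n)\to0.$$

Under C4(c), let $\mathcal A$ be the event that $D\le1/2$ and (4.18) holds. A signed permutation of the covariates preserves $\mathcal A$ and $w$, and acts in the same way on $\hat h-Ww$. Averaging over signed permutations gives
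$$E[R^2/|w|^2;\mathcal A]=p^{-1}E[|\hat h-Ww|^2/|w|^2;\mathcal A]\le C\delta.$$
Thus $R=o_p(|w|)$ under each alternative of C4.

*Step 6: proof of (2).* Given $\mathcal G$, the variable $a'Ww/|w|$ is a sum of independent centered terms, with variance $\sum_iw_i^2T_i/(n|w|^2)$. This variance tends to one in probability, because $w_i>0$ implies $T_i>T_\iota-2p$. The bound (4.4) is at most $C\max_{i,j}|\varepsilon_{ij}|/\sqrt n=o_p(1)$. Since $R=o_p(|w|)$, the conditional limit follows. Finally, $\|\hat\Sigma-I\|=o_p(1)$ by (4.2), and part (1) yields (3.1). $\Box$

**Proof of Theorem 3.3** Put $\zeta_i=(T_i-n)/(\gamma\sqrt n)$. Adding a constant to all coordinates does not change $\Pi$. Hence $w=\Pi(\zeta/r)$, that is,
$$w_i=(\zeta_i-\tau)_+/r,\qquad\text{where }\sum_i(\zeta_i-\tau)_+=r.$$
By Theorem 3.2, it suffices to determine $|w|$.

Choose $x_n$ with $\sqrt\ell=o(x_n)$ and $x_n=o(n^{1/6})$, and let $\psi_0=1-\Phi$. Cramér's theorem (Petrov 1975, Chapter VIII) states that
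$$P(\zeta_1>x)/\psi_0(x)\to1\quad\text{uniformly in }x\le x_n.\tag{4.21}$$

(1) For fixed $m$, use the central limit theorem and the continuity of $\Pi$. For $m\to\infty$, define $b_m$ by $\psi_0(b_m)=1/m$. By (4.21),
$$mP(\zeta_1>b_m+x/\sqrt{2\ell})\to e^{-x}.$$
So the upper order statistics of $\sqrt{2\ell}(\zeta_i-b_m)$ converge jointly to $(-\log\Gamma_i)$. Also $r\sqrt{2\ell}\to2\sqrt2\rho_0/\gamma$.

The projection involves only coordinates within distance one of the largest, and $\xi_i\to-\infty$ almost surely. Therefore $|w|\to|\Pi(\xi)|$ in distribution.

In both cases, $|\Pi(\xi)|=1$ exactly when the two largest coordinates differ by at least one. This event has probability strictly between zero and one. The scale is thus nonconstant, and the limit has kurtosis greater than three.

(2) We show that $m\alpha_n|w|^2\to1$ in probability, arguing along subsequences. If $t_n\to-\infty$, then $r/m\to\infty$ and $\alpha_n\to1$. Since $\Pi$ is a contraction,
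$$|w-m^{-1}\mathbf 1|\le|\zeta|/r=O_p(\sqrt m/r)=o_p(m^{-1/2}),$$
as required.

Now let $t_n$ be bounded below. For $t$ bounded below and each fixed $k\ge1$, the normal tail satisfies
$$\psi_k(t)\asymp\psi_0(t)(1+t_+)^{-k},\qquad-(\log\psi_k)'(t)\asymp1+t_+.\tag{4.22}$$
Since $r\sqrt\ell\to\infty$, the equation for $t_n$ gives $t_n=O(\sqrt\ell)$. Moreover,
$$m\psi_0(t_n)\asymp r\{1+(t_n)_+\}\to\infty.$$
This is clear if $r\to\infty$. If $r$ is bounded, then $m\to\infty$ and $t_n\sim\sqrt{2\ell}$, so it holds as well.

Fix $\epsilon\in(0,1)$, and let $t^\pm=t_n\pm\epsilon/\{1+(t_n)_+\}$. Integrating (4.21) gives
$$E(\zeta_1-t^\pm)_+^k\sim\psi_k(t^\pm),\qquad k=1,2,4.$$
Indeed, the range beyond $x_n$ contributes $O(e^{-cx_n^2})$ by Bernstein's inequality, whereas $\psi_k(t^\pm)\ge e^{-O(\ell)}$.

For $k=1,2$, the ratio of $\sum_i(\zeta_i-t^\pm)_+^k$ to $m\psi_k(t^\pm)$ therefore has mean tending to one and variance $O(1/(m\psi_0(t_n)))$. So it tends to one in probability. The case $k=1$ and (4.22) give $P(t^-<\tau<t^+)\to1$. The case $k=2$ and monotonicity then give
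$$r^2|w|^2=m\psi_2(t_n)\{1+O(\epsilon)+o_p(1)\}.$$
Let $\epsilon\downarrow0$ and substitute $r=m\psi_1(t_n)$. $\Box$
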